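\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tW}{\widetilde W}
\newcommand{\tA}{\widetilde A}

\begin{document}
\title{Submatrix localization under small entrywise perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Message passing locates a $K\times K$ principal submatrix of mean $\mu$ in an $n\times n$ symmetric Gaussian matrix when $\lambda=\mu^2K^2/n$ exceeds $1/e$. We ask how accurately the matrix must be known for this to remain possible. Let $K=n^\alpha$ with $1/2<\alpha<1$, and let an adversary who sees the matrix move every entry by at most $\epsilon\ll\mu$. We find that the computational threshold is a step function of $\epsilon$. It is $1/e$ for $\epsilon\ll\sqrt K/n$. It jumps to $0.567\ldots$, the root of $\lambda e^\lambda=1$, for $\sqrt K/n\ll\epsilon\ll n^{-1/2}$. It is $3$ for $n^{-1/2}\ll\epsilon\ll K^{-1/2}$, and $4$ thereafter.

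Above each threshold we give a polynomial-time algorithm that tolerates every perturbation. Below the last three we construct a perturbation that hides the submatrix from polynomial tests of degree $n^\delta$, for every $\delta<2\alpha-1$. We also give polynomial-time reductions from spiked models below their spectral thresholds.
\end{abstract}

\section{Introduction}

The principal submatrix model is
\begin{equation}\label{model}
W=\mu\,\xi\xi^\top+Z,
\end{equation}
where $\xi$ is the indicator vector of a set $C^*\subset[n]$ and $Z$ is a GOE matrix: it is symmetric, with independent $\N(0,1)$ entries above the diagonal and $\N(0,2)$ entries on it.\footnote{In \cite{HWX} the diagonal has unit variance. Message passing never reads the diagonal, so its analysis applies unchanged.} Throughout, $\alpha\in(1/2,1)$ and $\lambda>0$ are fixed, and
\[
K=n^{\alpha+o(1)},\qquad \mu^2K^2/n\to\lambda .
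\]
The set $C^*$ is uniform given its size, and $|C^*|/K\to1$ in probability, as in \cite[Theorem 1]{HWX}. An estimator $\widehat C$ achieves \emph{weak recovery} if $|\widehat C\triangle C^*|/K\to0$ in probability.

Hajek, Wu and Xu \cite{HWX}, extending Deshpande and Montanari \cite{DM}, proved that message passing achieves weak recovery if $\lambda>1/e$. Sohn and Wein \cite{SW} proved that low-degree polynomial estimators cannot lower this constant. There remains the assumption that the entries are observed exactly. The two means differ by $\mu$, so one might hope that errors of size $o(\mu)$ are harmless. This paper determines how far the theorem of \cite{HWX} extends in this direction, and what replaces $1/e$ beyond that point.

A symmetric random matrix $\tW$ is an \emph{$\epsilon$-perturbation} of $W$ if
\[
\mathbb P\Big\{\max_{i,j}|\tW_{ij}-W_{ij}|\le\epsilon\Big\}\to1 .
\]
It may depend on $C^*$ and $Z$ in any way. The estimator sees $\tW$ and knows the parameters. We set $\epsilon=n^{-\beta}$. If $\beta<\alpha-1/2$ then $\epsilon\gg\mu$ and the submatrix can be erased. Otherwise define $\lambda^*=\lambda^*(\alpha,\beta)$ by the following table, where $\omega=0.5671\ldots$ solves $\omega e^\omega=1$.

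\begin{center}
\begin{tabular}{c|c|c|c}
\hline
Regime & Size of perturbation & Range of $\beta$ & $\lambda^*$\\
\hline
(a) & $\epsilon\ll\sqrt K/n$ & $\beta>1-\alpha/2$ & $1/e$\\
(b) & $\sqrt K/n\ll\epsilon\ll n^{-1/2}$ & $1/2<\beta<1-\alpha/2$ & $\omega$\\
(c) & $n^{-1/2}\ll\epsilon\ll K^{-1/2}$ & $\alpha/2<\beta<1/2$ & $3$\\
(d) & $K^{-1/2}\ll\epsilon\ll\mu$ & $\alpha-1/2<\beta<\alpha/2$ & $4$\\
\hline
\end{tabular}
\end{center}

Consecutive scales differ by the factor $\sqrt{n/K}$, so the steps are a feature of sublinear $K$. In particular, the threshold $1/e$ is lost at a perturbation $(n/K)^{3/2}$ times smaller than the signal. The main contributions are regimes (b) and (c) and the exact extent of regime (a). Regime (d) comes out of the same proofs and completes the table.

\paragraph{Notation}
Let $\theta=\sqrt\lambda$, $\rho=K/n$, $k=|C^*|$ and $v=\xi/\sqrt k$. Write
\[
A=W/\sqrt n=\theta_nvv^\top+G,\qquad \tA=\tW/\sqrt n,
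\]
so that $\theta_n\to\theta$ in probability. For a matrix, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms, and $M_S$ is a principal submatrix. For a unit vector $y$ let $P_y=I-yy^\top$. Let $\iota=\one/\sqrt n$ and $\Pi=P_\iota$. We write $X\prec b_n$ if, for each fixed $c>0$, $|X|\le n^cb_n$ with high probability (w.h.p.).

We use $\|G\|\to2$ and the bound $\mathbb P\{\|G_S\|\ge2\sqrt{|S|/n}+t\}\le2e^{-nt^2/4}$ of \cite{DS}. By a union bound, for any sequence $N\le n$, w.h.p.
\begin{equation}\label{restricted}
\max_{|S|\le N}\|G_S\|\le5\sqrt{(N/n)\log(en/N)} .
\end{equation}

\subsection{Algorithms and main results}

We first explain the table informally. To change $v^\top Av\approx\sqrt\lambda$, the adversary must move a $K\times K$ block by about $\mu$. To change $\|Av\|^2\approx\lambda+1$, it must move a $K\times n$ strip by about $K^{-1/2}$. The remaining features of the spectral measure of $A$ at $v$, and the row sums, cost only $n^{-1/2}$. In regime (c), then, only two moments of that measure are reliable. A measure with these moments can be hidden inside the bulk $[-2,2]$ when $\lambda+1<4$.

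In regime (b) the row sums are reliable, but later rounds of message passing are not. All planted rows share the noise vector $Zv$. By moving the normalized row sums by about $\sqrt\rho$, the adversary can correlate them with $Zv$ so as to cancel the gain of the second round. The ideal state evolution $x_{t+1}=\lambda e^{x_t}$ of \cite{HWX} then becomes $x_{t+1}=\lambda+\lambda(e^{x_t}-e^\lambda)$. This has the fixed point $\lambda$, which is unstable when $\lambda e^\lambda>1$. The proofs do not rely on these heuristics.

Recall the iteration of \cite{DM,HWX}. Starting from zero messages, it computes
\begin{equation}\label{mp}
m_i^{t+1}=\sum_{\ell\ne i}A_{\ell i}f_t(m^t_{\ell\to i}),\qquad
m^{t+1}_{i\to j}=m_i^{t+1}-A_{ji}f_t(m^t_{j\to i}).
\end{equation}
Let $\mathcal X=\{X\succeq0:\ \tr X=1,\ \|X\|_1\le2K\}$.

\begin{algorithm}\label{alg}
First compute a unit vector $y$, according to the regime.
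\begin{enumerate}
\item[(a)] Run a constant number of rounds of \eqref{mp} on $\tA$ with truncated polynomials, and threshold the beliefs $m_i^t$ to get a set $S$. Let $y$ be the top eigenvector of $\tA_S$, padded with zeros.
\item[(b)] Draw a fresh copy $G''$ of $G$. Let $y$ be the top eigenvector of
\[
\widetilde H=\Pi\tA\Pi+G''-\Pi G''\Pi-\operatorname{diag}\big(1/w((\tA\one)_i)\big),
\]
where $w$ is a clipped and normalized version of $x\mapsto e^{\theta x-\lambda}$.
\item[(c)] Maximize $\ip{\tA^2}{X}$ over $\mathcal X$. Let $y$ be the top eigenvector of the maximizer.
\item[(d)] Do the same with $\ip{\tA}{X}$.
\end{enumerate}
Then obtain $y'$ from $y$ by deleting the entries of magnitude below $(K\log n)^{-1/2}$. Return the $K$ indices with the largest values of $|(\tA y')_i|$.
\end{algorithm}

The constants and truncations are specified in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:upper}
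In each of the four regimes, if $\lambda>\lambda^*$, then Algorithm~\ref{alg} runs in polynomial time and achieves weak recovery under every $\epsilon$-perturbation.
\end{theorem}

For regime (a) a matching lower bound is known without any perturbation: if $\xi$ has i.i.d.\ entries and $\lambda<1/e$, then polynomials of degree $c(\lambda)\mu^{-2}$ estimate $\xi_1$ with mean squared error at least $\rho-O(\rho^2)$ \cite[Theorem 1.1]{SW}. The next two theorems treat the other regimes.

\begin{theorem}\label{thm:lowdeg}
In regime (b), (c) or (d), let $\lambda<\lambda^*$ and $K=n^{\alpha+o(1)}$. There are a model \eqref{model} with $\mu^2K^2/n\to\lambda$, an $\epsilon$-perturbation of it with law $\mathsf P$, and a law $\mathsf Q$ on symmetric matrices, such that:
\begin{enumerate}
\item[(i)] Under $\mathsf Q$, w.h.p.\ all $K\times K$ principal submatrices have average entry $o(\mu)$.
\item[(ii)] For each $\delta<2\alpha-1$, uniformly over polynomials $f$ of degree at most $n^\delta$,
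\[
|\E_{\mathsf P}f|\le O(1)\,(\E_{\mathsf Q}f^2)^{1/2}.
\]
\end{enumerate}
In regimes (c) and (d), $\mathsf Q$ is the GOE.
\end{theorem}

Part (ii) is the usual low-degree criterion for hardness of testing \cite{KWB}. Part (i) means that any set overlapping $C^*$ in a constant fraction would give a test. For general algorithms we reduce from two testing problems that involve no adversary.

\begin{description}
\item[Problem I$(\gamma)$.] Let $C^*$ be uniform of size $K$, and $u=(\xi-\rho\one)/\sqrt{K(1-\rho)}$. We observe $n$ independent vectors in $\mathbb R^n$. Their law is $\N(0,I)$ under the null and $\N(0,I-\gamma uu^\top)$ under the alternative.
\item[Problem II$(\lambda)$.] Let the $\xi_i$ be i.i.d.\ Bernoulli$(\rho)$, let $s=\theta\xi+\N(0,I)$, and put $\pi=\E[\xi\mid s]$, $x=\xi-\pi$ and $\mu_0=\theta\sqrt n/K$. We observe $(s,Y)$. Here $Y=Z_0$ under the null and $Y=\mu_0xx^\top+Z_0$ under the alternative, where $Z_0$ is an independent GOE matrix.
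\end{description}

\begin{theorem}\label{thm:red}
In regime (b), (c) or (d), let $\lambda<\lambda^*$ and $c>0$. Suppose that a randomized polynomial-time algorithm, under every $\epsilon$-perturbation, w.h.p.\ returns a set of size $K$ containing $cK$ elements of $C^*$. Then there is a randomized polynomial-time test with vanishing error probabilities for Problem II$(\lambda)$ in regime (b), and for Problem I$(\gamma)$, for some fixed $\gamma<1$, in regimes (c) and (d).
\end{theorem}

\begin{remark}
For any $\lambda>0$ and $\beta>\alpha-1/2$, weak recovery is possible in time $\exp(n^{2\alpha-1+o(1)})$ by enumerating seeds, as in \cite{DKWB}. For each set of $\lceil\mu^{-2}\log^2n\rceil$ columns, form the candidate consisting of the $K$ rows with the largest sums over these columns. A fixed seed inside $C^*$ gives a good candidate, and by \eqref{avg} below the candidate with the largest average entry is good. So the steps are purely computational, and the exponent in Theorem~\ref{thm:lowdeg} matches this running time.
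\end{remark}

\subsection{Comparison with earlier work on robustness}

The closest work is that of d'Orsi, Kothari, Novikov and Steurer \cite{dOKNS}, continued in \cite{Nov}. They study entrywise perturbations in sparse PCA. They show that perturbations of order $n^{-1/2}$, up to logarithms, defeat thresholded SVD, that the semidefinite program of \cite{dAGJL} is resilient, and that resilience has a price for low-degree polynomials. Those results concern the order of the signal strength. Here that order is the same in all regimes, and we determine the constant. We are not aware of earlier work identifying the scale $\sqrt K/n$ or the thresholds in (b) and (c).

Ivkov and Schramm \cite{IS24,IS26} make approximate message passing robust to a different adversary, who corrupts a small principal minor. Monotone adversaries shift the information-theoretic threshold of the sparse block model \cite{MPW}, and Brennan and Bresler \cite{BB} give reductions for semirandom community recovery that do not track constants. The constant $4$ already appears in the analysis of a semidefinite relaxation in \cite{HWXsdp}.

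\subsection{Comparison with the spectral limit}

In \cite[Section 1.3]{HWX} the value $\lambda=1$ is proposed as the limit of spectral methods, which one might also expect to be the robust threshold. It occurs nowhere in the table. Where ordinary PCA is stable, reweighting by row sums does better. Where it is not, the threshold is already $3$.

The matrix in step (b) is a variant of the nonlinear Laplacians of Ma and Kunisky \cite{MK}, who reached $\sqrt\lambda>0.76$ by numerical tuning. Related optimal spectral methods for inhomogeneous models are in \cite{MKK}. Our weight is the exponential message of \cite{HWX} after one round, and it gives $\sqrt\omega=0.7530\ldots$. Theorems~\ref{thm:lowdeg} and~\ref{thm:red} indicate that in regime (b) no efficient method, spectral or not, does better.

\subsection{Computational barriers}

Theorems~\ref{thm:upper} and~\ref{thm:lowdeg} are unconditional. Hardness for \emph{all} polynomial-time algorithms is conditional on the hardness of Problems I and II. Problem I is the negatively spiked Wishart model of Bandeira, Kunisky and Wein \cite{BKW}, with a centered sparse prior, below its spectral threshold $\gamma=1$. Problem II is formulated here. Given $s$, it is a spiked Wigner model with independent centered coordinates, whose spectral signal-to-noise ratio $\mu_0^2\sum_i\operatorname{var}(x_i\mid s)^2$ tends to $\lambda e^\lambda$. Section~\ref{sec:lower} proves low-degree bounds for both problems. As usual, the reductions are stated for real arithmetic with Gaussian sampling. We do not treat $\lambda=\lambda^*$ or the boundary values of $\beta$.

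\section{Construction of the perturbations}

Each lemma in this section maps a testing problem to a matrix $W'$, and then couples $W'$ with an instance of \eqref{model}. The coupling is the adversary. Only the map has to be efficient.

\subsection{Hiding the submatrix inside the bulk}

Our map refines the quiet planting of \cite{BKW}, which aligns a vector with the top of the spectrum. We instead prescribe the spectral measure of that vector. The new point is that matching two of its moments gives an entrywise coupling at scale $n^{-1/2}$.

\begin{lemma}\label{lem:bulk}
Let $\lambda<4$. There are $\gamma\in(0,1)$ and a randomized polynomial-time map from $n$ vectors to a symmetric matrix $W'$, equivariant under orthogonal transformations, with the following properties. Under the null of Problem I$(\gamma)$, $W'$ is GOE. Under the alternative, $W'$ can be coupled with \eqref{model}, with the same $C^*$ and $\mu=\theta\sqrt n/(K(1-\rho))$, so that
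\[
\|W'-W\|_\infty\prec n^{-1/2}\quad\text{if }\lambda<3,\qquad
\|W'-W\|_\infty\prec K^{-1/2}\quad\text{in general.}
\]
\end{lemma}

\begin{proof}
\emph{The map.} Choose $c_2\in(\lambda,4)$, with $c_2=\lambda+1$ if $\lambda<3$. Let ${\rm sc}$ be the semicircle law on $[-2,2]$. There is a polynomial $h$, positive on $[-2,2]$, with
\[
\int h\,d{\rm sc}=1,\qquad\int xh\,d{\rm sc}=\theta,\qquad\int x^2h\,d{\rm sc}=c_2 .
\]
Indeed, the pairs of first and second moments of such densities form a convex set. It is dense in the set $\{(a,c):a^2\le c\le4\}$ of moment pairs of all laws on $[-2,2]$, so it contains the interior of that set.

Choose constants with $0<h_-<h<h_+$ on $[-2,2]$, and put
\[
\gamma=1-\frac{h_-}{h_+},\qquad p=\frac{h-h_-}{h_+-h_-},\qquad
\nu=1-\int p\,d{\rm sc}=\frac{h_+-1}{h_+-h_-}.
\]
Draw the eigenvalues $x_1,\dots,x_n$ of a fresh copy of $G$. Put each $i$ in a set $J$ independently with probability $p(x_i)$, clipped to $[0,1]$; w.h.p.\ no clipping occurs. Let $V$ be the span of the first $N=n-|J|$ observed vectors. Choose uniformly random orthonormal bases $(o_i)_{i\notin J}$ of $V$ and $(o_i)_{i\in J}$ of $V^\perp$, and output
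\[
W'=\sqrt n\sum_ix_io_io_i^\top .
\]
This map is equivariant. Under the null the basis $(o_i)$ is Haar distributed and independent of the eigenvalues, so $W'$ is GOE.

\emph{Two moments.} Work under the alternative, conditionally on $\xi$. We have $V=(I-\gamma uu^\top)^{1/2}V_0$ for a uniformly random $N$-dimensional subspace $V_0$. The projection of $u$ on $V_0$ has squared length $b=\nu+O_P(n^{-1/2})$. Passing to $V$ multiplies the $u$-component of this projection by $\sqrt{1-\gamma}$ and fixes $V_0\cap u^\perp$. Hence the projection of $u$ on $V$ has squared length $q=b(1-\gamma)/(1-b\gamma)$. Since $1-\nu\gamma=1/h_+$,
\[
\frac{nq}{N}=h_-+O_P(n^{-1/2}),\qquad\frac{n(1-q)}{n-N}=h_++O_P(n^{-1/2}).
\]
The coordinates of $u$ in each of the two bases form a uniformly oriented vector. Normalized traces of fixed powers of $G$ are within $O_P(1/n)$ of the semicircle moments. Together with the independent choice of $J$, Chebyshev's inequality gives, for $j=1,2$,
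\[
\sum_ix_i^j\ip{o_i}{u}^2=\int x^j\big(h_-(1-p)+h_+p\big)\,d{\rm sc}+O_P(n^{-1/2}).
\]
The bracket equals $h$. Decompose
\[
W'=a\,uu^\top+uR^\top+Ru^\top+B,\qquad R=P_uW'u,\quad B=P_uW'P_u .
\]
We have shown that
\begin{equation}\label{moments}
a=\theta\sqrt n+O_P(1),\qquad\|R\|^2=(c_2-\lambda)n+O_P(\sqrt n).
\end{equation}

\emph{The coupling.} By data processing, the relative entropy of $W'$ with respect to the GOE is at most $\frac n2(-\gamma-\log(1-\gamma))=O(n)$. Under the GOE, $B$ is independent of $R$. So by the chain rule, the conditional law of $B$ given $R$ has expected relative entropy $O(n)$ with respect to the GOE on $u^\perp$.

Talagrand's inequality \cite{Tal} states that any law can be coupled with the standard Gaussian law with mean squared distance at most twice its relative entropy. In the Frobenius norm the GOE is $\sqrt2$ times a standard Gaussian. Applying the inequality conditionally on $R$, we get a GOE matrix $B_0$ on $u^\perp$, independent of $R$, with
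\[
\E\|B-B_0\|_{\rm F}^2=O(n).
\]

The law of $W'$ is invariant under orthogonal maps fixing $u$. Hence $r=R/\|R\|$ is uniform on the unit sphere of $u^\perp$. With fresh variables $a_0\sim\N(0,2)$ and $\chi\sim\chi_{n-1}$, the matrix
\[
Z=a_0uu^\top+\chi(ur^\top+ru^\top)+B_0
\]
is GOE. Conjugate both $W'$ and $Z$ by one independent Haar orthogonal map fixing $u$. This preserves both marginals. In particular $Z$ is GOE given $\xi$, and
\begin{equation}\label{diff}
W'-Z-\theta\sqrt n\,uu^\top=(a-\theta\sqrt n-a_0)uu^\top+(\|R\|-\chi)(ur^\top+ru^\top)+(B-B_0).
\end{equation}

Since $\|u\|_\infty=O(K^{-1/2})$, the first term has entries $O_P(1/K)$. In the second term, $\|r\|_\infty\prec n^{-1/2}$. By \eqref{moments}, $\|R\|-\chi$ is $O_P(1)$ if $c_2=\lambda+1$, and is $O_P(\sqrt n)$ in general. So this term has entries $\prec(Kn)^{-1/2}$ and $\prec K^{-1/2}$ respectively.

For the third term, let $M$ be a fixed symmetric matrix on $u^\perp$ and $z$ a uniform unit vector there. Bernstein's inequality for Gaussian quadratic forms gives $|z^\top Mz|\le C(|\tr M|+\|M\|_{\rm F}\log n)/n$ with probability $1-O(n^{-3})$. By polarization and a union bound, the Haar conjugation ensures
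\[
\|B-B_0\|_\infty\prec\big(|\tr(B-B_0)|+\|B-B_0\|_{\rm F}\big)/n .
\]
Each of $\tr W'$, $a$ and $\tr B_0$ is $O_P(\sqrt n)$, so the right side is $O_P(n^{-1/2})$.

Finally, $\theta\sqrt n\,uu^\top=\mu(\xi-\rho\one)(\xi-\rho\one)^\top$ differs entrywise from $\mu\xi\xi^\top$ by at most $2\mu\rho=O(n^{-1/2})$.
\end{proof}

\subsection{Cancelling the second round of message passing}

For a unit vector $y$ define the linear map
\[
\Psi_y(a)=ay^\top+ya^\top-(2-\sqrt2)\ip ay\,yy^\top .
\]
If $Z$ is GOE and $a\sim\N(0,I)$ is independent of it, then $P_yZP_y+\Psi_y(a)$ is GOE, as one sees in a basis beginning with $y$. For $y\in\{v,\iota\}$ we have $\|\Psi_y(a)\|_\infty\le3\|a\|_\infty\|y\|_\infty$. Also $\|\Pi M\Pi\|_\infty\le4\|M\|_\infty$.

\begin{lemma}\label{lem:cancel}
In Problem II$(\lambda)$ put $W'=\Pi Y\Pi+\Psi_\iota(s)$. Under the null, $W'$ is entrywise within $3\theta/\sqrt n$ of a GOE matrix. Under the alternative, $W'$ can be coupled with \eqref{model}, with the same $C^*$ and some $\mu=(1+O(\rho))\mu_0$, so that
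\[
\|W'-W\|_\infty\prec\sqrt K/n .
\]
\end{lemma}

\begin{proof}
Write $s=\theta\xi+S$. Under the null, $W'-\theta\Psi_\iota(\xi)$ is GOE, which proves the first claim.

Now work under the alternative. Condition on $\xi$; we may assume $|k-K|\le\sqrt K\log n$. Write $M\simeq M'$ if $\|M-M'\|_\infty\prec\sqrt{\rho/n}=\sqrt K/n$. By Bayes' formula,
\begin{equation}\label{pi}
0\le\pi_i\le\frac{\rho}{1-\rho}\,e^{\theta s_i-\lambda/2}.
\end{equation}
Let $p_b=\E[\pi_i\mid\xi_i=b]=O(\rho)$, and put
\[
\ell_i=\pi_i-p_{\xi_i},\qquad\kappa=1-p_1+p_0,\qquad\mu=\kappa^2\mu_0,\qquad\psi=-\mu_0\kappa\sqrt k\,\ell .
\]
Then $x=\kappa\xi-p_0\one-\ell$, so
\[
\mu_0\Pi xx^\top\Pi=\Pi\big(\mu\xi\xi^\top+v\psi^\top+\psi v^\top+\mu_0\ell\ell^\top\big)\Pi .
\]
Each $\psi_i$ is a centered function of $S_i$. By \eqref{pi} it has variance $O(\rho)$, and $\|\ell\|_\infty\prec\rho$. Therefore $\mu_0\ell\ell^\top\simeq0$. Also $\ip\psi v=O_P(\sqrt\rho)$, and since $K\gg\sqrt n$ this gives $v\psi^\top+\psi v^\top\simeq\Psi_v(\psi)$.

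Realize the noise as $Z_0=P_vZ_1P_v+\Psi_v(g)$, where $Z_1$ is GOE, $g\sim\N(0,I)$, and $Z_1,g,S$ are independent. Then
\begin{equation}\label{step}
W'\simeq\Pi\big(\mu\xi\xi^\top+P_vZ_1P_v+\Psi_v(g+\psi)\big)\Pi+\Psi_\iota(S)+\theta\Psi_\iota(\xi).
\end{equation}

The vectors $S$ and $g+\psi$ are dependent. We now replace them by independent Gaussian vectors, charging the first-order cost to $S$, which is the cheaper one to move. Set $\psi_i$ to zero on $\{|S_i|>(\log n)^{2/3}\}$ and recenter it. By \eqref{pi}, the resulting function of $S_i$ is bounded by $n^{o(1)}\sqrt\rho$. W.h.p.\ it differs from $\psi_i$ by less than any power of $1/n$, for all $i$ at once. Apply Lemma~\ref{lem:couple} of the appendix in each coordinate, with $M=\log n$. We obtain independent standard Gaussian vectors $T$ and $U$, functions of $(S,g)$, with
\[
\|T-S\|_\infty\prec\sqrt\rho,\qquad\|U-g-\psi\|_\infty\prec\rho .
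\]
Since $\rho/\sqrt K=\sqrt{\rho/n}$, we have $\Psi_v(g+\psi)\simeq\Psi_v(U)$ and $\Psi_\iota(S)\simeq\Psi_\iota(T)$. The matrix
\[
Z=\Pi\big(P_vZ_1P_v+\Psi_v(U)\big)\Pi+\Psi_\iota(T)
\]
is GOE given $\xi$, and \eqref{step} becomes $W'\simeq Z+\mu\Pi\xi\xi^\top\Pi+\theta\Psi_\iota(\xi)$. Expanding,
\[
\mu\Pi\xi\xi^\top\Pi+\theta\Psi_\iota(\xi)
=\mu\xi\xi^\top+\Big(\frac\theta{\sqrt n}-\frac{\mu k}{n}\Big)(\xi\one^\top+\one\xi^\top)+O\Big(\frac\rho{\sqrt n}\Big)\one\one^\top .
\]
The middle coefficient is $O\big((\rho+K^{-1/2}\log n)/\sqrt n\big)$. This is $o(\sqrt{\rho/n})$ because $\alpha>1/2$. Hence $W'\simeq\mu\xi\xi^\top+Z$.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

Take $W'$ from Lemma~\ref{lem:cancel} in regime (b), and from Lemma~\ref{lem:bulk} in regimes (c) and (d). Let $\mathsf P$ and $\mathsf Q$ be its laws under the alternative and the null. By the lemmas, $\mathsf P$ is the law of an $\epsilon$-perturbation.

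By \eqref{restricted}, any $\epsilon$-perturbation with $\epsilon=o(\mu)$ satisfies, w.h.p.\ and uniformly over $|S|=K$,
\begin{equation}\label{avg}
K^{-2}\,\one_S^\top\tW\one_S=\mu\big(|S\cap C^*|/K\big)^2+o(\mu).
\end{equation}
Under $\mathsf Q$ the matrix is entrywise within $o(\mu)$ of a GOE matrix, so all these averages are $o(\mu)$. This proves Theorem~\ref{thm:lowdeg}(i).

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Compute $W'$ and run the algorithm on it. Reject the null if it returns a set of size $K$ whose submatrix has average entry at least $c^2\mu/2$. By \eqref{avg} and Theorem~\ref{thm:lowdeg}(i), both error probabilities vanish.
\end{proof}

The size of $C^*$ is random in Problem II. An algorithm that needs the exact size would also suffice: the coupling in Lemma~\ref{lem:cancel} is uniform over $|k-K|\le\sqrt K\log n$, and the test can try each such $k$.

\begin{lemma}\label{lem:bern}
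Suppose $\sigma\to\infty$ and $\mathbb P\{|R|\ge t\}\le2\exp(-t^2/(2\sigma^2+2t))$ for all $t>0$. Let $0\le\Gamma\le e^{o(\sigma^2)}$, and suppose $\Gamma\le\exp(aR^2/(2\sigma^2))$ whenever $|R|\le\sigma^2$, for a fixed $a<1$. Then $\E\Gamma=O(1)$.
\end{lemma}

\begin{proof}
Choose $c\in(0,1)$ with $a(1+c)<1$. For $t\le c\sigma^2$ the tail is at most $2\exp(-t^2/(2(1+c)\sigma^2))$, so the event $|R|\le c\sigma^2$ contributes $O(1)$. Its complement has probability at most $2e^{-c^2\sigma^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}(ii)]
Let $D=\lceil n^\delta\rceil$, and let $f$ have degree at most $D$ with $\E_{\mathsf Q}f^2=1$.

\emph{Regime (b).} Given $s$, the quantity $f(W')$ is a polynomial of degree at most $D$ in $Y$, and $s$ has the same law under both hypotheses. For an additive standard Gaussian model with signal $X$, the degree-$D$ projection of the likelihood ratio has squared norm $\E\sum_{j\le D}\ip X{X'}^j/j!$, where $X'$ is an independent copy \cite{KWB}. Apply this conditionally on $s$, and then use Cauchy--Schwarz:
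\[
(\E_{\mathsf P}f)^2\le\E\sum_{j\le D}\frac1{j!}\Big(\frac{\mu_0^2R^2}2\Big)^j,\qquad R=\ip x{x'},
\]
where $x,x'$ are conditionally independent given $s$. The terms $x_ix_i'$ are i.i.d., centered and bounded by one. By \eqref{pi}, their variance is at most
\[
\E\pi_i^2=\rho\,\E[\pi_i\mid\xi_i=1]\le\rho^2e^\lambda/(1-\rho).
\]
Thus Bernstein's inequality gives the tail bound of Lemma~\ref{lem:bern} with $\sigma^2=n\rho^2e^\lambda/(1-\rho)=n^{2\alpha-1+o(1)}$. We have $\mu_0^2\sigma^2\to\lambda e^\lambda<1$, and the sum is always at most $n^{O(D)}=e^{o(\sigma^2)}$. Lemma~\ref{lem:bern} completes this case.

\emph{Regimes (c) and (d).} Here the map to $W'$ is not a polynomial, so a low-degree bound for Problem I does not transfer directly. We transfer it using equivariance.

Inner products of functions are taken under the null of Problem I. For any unit vector $u$, let $L_u$ be the likelihood ratio of $n$ samples from $\N(0,I-\gamma uu^\top)$. With $r=\ip u{u'}$, a Gaussian integral gives
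\[
\ip{L_u}{L_{u'}}=(1-\gamma^2r^2)^{-n/2}=\sum_{j\text{ even}}c_jr^j,\qquad0\le c_j\le n^j .
\]
Since $L_u$ depends only on the components of the samples along $u$, Mehler's formula identifies $c_jr^j$ as the contribution of Hermite degree $j$. Put $D'=D\lceil\log^2n\rceil$, and split $L_u=L_u^{\le}+L_u^{>}$ at degree $D'$. Let $g_f$ be the conditional expectation of $f(W')$ given the samples, so that $\|g_f\|\le1$. With $u$ drawn from the prior,
\begin{equation}\label{split}
\E_{\mathsf P}f=\ip{g_f}{\E_uL_u^{\le}}+\E_uF_f(u),\qquad F_f(u)=\ip{g_f}{L_u^{>}} .
\end{equation}

For two independent draws from the prior, $r=R/(K(1-\rho))$, where $R$ is the size of the intersection minus its mean $K^2/n$. By Hoeffding's comparison with the binomial law \cite{Hoe}, $R$ has the tail in Lemma~\ref{lem:bern} with $\sigma^2=K^2/n$. If $|R|\le\sigma^2$ then $|r|\le2\rho$, so
\[
(1-\gamma^2r^2)^{-n/2}\le\exp\big((\gamma^2+o(1))R^2/(2\sigma^2)\big).
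\]
Also $\sum_{j\le D'}c_jr^j\le n^{O(D')}=e^{o(\sigma^2)}$. Lemma~\ref{lem:bern} gives $\|\E_uL_u^{\le}\|=O(1)$, which bounds the first term in \eqref{split}.

For the second term, regard $F_f$ as a function on the whole unit sphere, with the uniform probability measure. By equivariance, as $f$ ranges over all polynomials of degree at most $D$, the functions $F_f$ form a rotation-invariant space of dimension at most $n^{2D}$. The squares of an orthonormal basis of such a space sum to a constant, which equals the dimension. Hence
\[
\sup F_f^2\le n^{2D}\int F_f^2 .
\]
The kernel $\ip{L_u^>}{L_{u'}^>}=\sum_{j>D'}c_jr^j$ is nonnegative, and its integral $\tau$ over $u'$ does not depend on $u$. By Cauchy--Schwarz and the Schur test,
\[
\int F_f^2=\Big\langle g_f,\int F_f(u)L_u^>\,du\Big\rangle\le\Big(\tau\int F_f^2\Big)^{1/2},
\]
so $\int F_f^2\le\tau$. Fix $\gamma'\in(\gamma,1)$. The kernel is at most $(\gamma/\gamma')^{D'}(1-\gamma'^2r^2)^{-n/2}$, and on the sphere $r$ has density at most $\sqrt n(1-r^2)^{(n-3)/2}$. Therefore $\tau=O(\sqrt n\,(\gamma/\gamma')^{D'})$. By the choice of $D'$, $n^{2D}\tau\to0$, so the second term in \eqref{split} is $o(1)$.
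\end{proof}

\section{Proofs of algorithm correctness}\label{sec:alg}

We work on the event $\|\tW-W\|_\infty\le\epsilon$, on which $\|\tA-A\|\le\epsilon\sqrt n$. The first lemma analyzes the last step of Algorithm~\ref{alg}. The other three supply its hypothesis.

\begin{lemma}\label{lem:round}
Let $\beta>\alpha-1/2$. If $|\ip yv|\ge c$ w.h.p.\ for a constant $c>0$, then the output $\widehat C$ achieves weak recovery.
\end{lemma}

\begin{proof}
The vector $y'$ has at most $K\log n$ nonzero entries, and $|\ip{y-y'}v|\le\sqrt{k/(K\log n)}\to0$. Let $S$ be the union of its support with $\widehat C$ and $C^*$, so that $|S|\le3K\log n$. By \eqref{restricted},
\[
\|(\tA-\theta_nvv^\top)_S\|\le o(1)+\epsilon|S|/\sqrt n=o(1).
\]
So on $S$ the vector $z=\tA y'$ is within Euclidean distance $o(1)$ of $av$, where $|a|\ge c\theta/2$. Call $i$ large if $|z_i|>|a|/(2\sqrt k)$. All but $o(K)$ indices in $C^*$ are large, and only $o(K)$ indices in $\widehat C\setminus C^*$ are large.

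If every large index lies in $\widehat C$, then $|C^*\setminus\widehat C|=o(K)$. Otherwise every index in $\widehat C$ is large, and $|\widehat C\setminus C^*|=o(K)$. Either bound suffices, since $k/K\to1$.
\end{proof}

\begin{lemma}\label{lem:a}
If $\beta>1-\alpha/2$ and $\lambda>1/e$, then step (a) gives $\ip yv^2\ge1/2$ w.h.p.
\end{lemma}

\begin{proof}
We use the following from \cite[Lemmas 1, 3, 4 and 7]{HWX}. There are polynomials $f_t$ and numbers $\hat\mu_t\to\infty$, depending only on $\lambda$, such that in \eqref{mp}, for each fixed $t\ge1$:
\begin{itemize}
\item the empirical laws of $m_i^t$ on $C^*$ and on its complement converge in probability to $\N(\hat\mu_t,1)$ and $\N(0,1)$;
\item each fixed moment of $m_i^t$ is bounded uniformly in $i$ and $n$.
\end{itemize}
Fix the number of rounds $t^*$. The moment bounds give $\max_i|m_i^t|\prec1$. Since $\|A\|_\infty\prec n^{-1/2}$, induction in \eqref{mp} gives $\max_{i,j}|m^t_{i\to j}|\prec1$.

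Replace $f_t(x)$ by $f_t(x)\varphi(x/n^\eta)$, where $\eta>0$ is a small constant and $\varphi$ is a smooth cutoff equal to one on $[-1,1]$ and supported on $[-2,2]$. W.h.p.\ this does not change the run on $A$. Set the diagonals of $A$ and $\tA$ to zero during the iteration. W.h.p.\ a single number $B=n^{O(\eta)}\ge1$ bounds $|f_t|$, $|f_t'|$, $|f_t''|$, $\|A\|$, $\sqrt n\|A\|_\infty$ and $\sqrt n\|\tA\|_\infty$.

Use tildes for the run on $\tA$. Let $r^t_{ij}=m^t_{i\to j}-m_i^t$ and $r^t_{ii}=0$, so that $|r^t_{ij}|,|\tilde r^t_{ij}|\le B^2/\sqrt n$. Put
\[
a_t=\|\tilde m^t-m^t\|,\qquad b_t=\|\tilde r^t-r^t\|_{\rm F},\qquad R_{ij}=f_t(m_i^t+r_{ij}^t)-f_t(m_i^t),
\]
where $m^t=(m_i^t)_i$. The function $f_t(x+r)-f_t(x)$ has partial derivatives bounded by $B|r|$ in $x$ and by $B$ in $r$. Hence $\|\tilde R-R\|_{\rm F}\le B^3a_t+Bb_t$. Now
\[
\tilde m_i^{t+1}-m_i^{t+1}
=\sum_\ell(\tA-A)_{\ell i}f_t(\tilde m^t_{\ell\to i})
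+\big(A(f_t(\tilde m^t)-f_t(m^t))\big)_i
+\sum_\ell A_{\ell i}(\tilde R-R)_{\ell i}.
\]
The three vectors on the right have norms at most $B\epsilon n$, $B^2a_t$ and $B\|\tilde R-R\|_{\rm F}$. Likewise, $r^{t+1}_{ij}=-A_{ji}f_t(m^t_{j\to i})$ gives $b_{t+1}\le B\epsilon\sqrt n+B^2(a_t+b_t)$. Thus
\[
a_{t+1}+b_{t+1}\le2B\epsilon n+3B^4(a_t+b_t),\qquad\text{and so}\qquad a_{t^*}\le(5B^4)^{t^*}\epsilon n .
\]
Since $\beta>1-\alpha/2$, a small enough $\eta$ makes this $o(\sqrt K)$. So only $o(K)$ beliefs move by more than one.

Let $S=\{i:\tilde m_i^{t^*}\ge\hat\mu_{t^*}/2\}$. For any fixed $\delta>0$, a large enough $t^*$ gives $|S\cap C^*|\ge(1-\delta)k$ and $|S|\le\delta n$ w.h.p. Comparing $y$ with the normalized indicator of $S\cap C^*$, we get
\[
\theta_n\ip yv^2\ge\theta_n(1-\delta)-2\|G_S\|-2\epsilon\sqrt n .
\]
By \eqref{restricted}, a small $\delta$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:b}
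If $\beta>1/2$ and $\lambda e^\lambda>1$, then step (b) gives $|\ip yv|\ge c$ w.h.p.\ for some $c>0$.
\end{lemma}

\begin{proof}
Let $\E_0$ and $\E_1$ denote expectation under $\N(0,1)$ and $\N(\theta,1)$. The function $w_0(x)=e^{\theta x-\lambda}$ satisfies $\E_0w_0^2=1$ and $\theta\,\E_1w_0=(\lambda e^\lambda)^{1/2}>1$. Clip it to $[1/M,M]$ for a large constant $M$ and normalize. This gives $w$ such that $w$ and $1/w$ are bounded and Lipschitz, and
\[
\E_0w^2=1,\qquad\theta\,\E_1w>1 .
\]

Let $s=A\one=\theta_n\xi+Z\iota$. Since $Z\iota\sim\N(0,I+\iota\iota^\top)$, the empirical laws of $s$ on $C^*$ and on its complement tend to $\N(\theta,1)$ and $\N(0,1)$. The matrix $G'=\Pi G\Pi+G''-\Pi G''\Pi$ has the law of $G$ and is independent of $(\xi,s)$. Put
\[
\Lambda=\operatorname{diag}(1/w(s_i)),\qquad H=\theta vv^\top+G'-\Lambda .
\]
We have $\|\tA\one-s\|_\infty\le\epsilon\sqrt n\to0$, $\|\tA-A\|\to0$ and $\|\Pi v-v\|\to0$. Hence $\|\widetilde H-H\|\to0$. Condition on $(\xi,s)$ from now on.

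For unit vectors, $\E(x^\top G'x-x'^\top G'x')^2\le4\|x-x'\|^2/n$. By the Sudakov--Fernique inequality, with $g\sim\N(0,I)$,
\[
\E\lambda_{\max}(G'-\Lambda)\le\E\max_x\Big(\frac{2\ip gx}{\sqrt n}-x^\top\Lambda x\Big)\le\frac1n\sum_iw(s_i).
\]
By Gaussian concentration,
\begin{equation}\label{edge}
\lambda_{\max}(G'-\Lambda)\le\E_0w+o_P(1).
\end{equation}

Next we show that $H$ has a larger eigenvalue. Fix $z>\E_0w$, and let $R$ be the inverse of the principal block of $zI+\Lambda-G'$ on the complement of $C^*$. By \eqref{edge}, $\|R\|=O_P(1)$. Pastur's theorem \cite{Pas} for a Wigner matrix plus an independent diagonal matrix gives $n^{-1}\tr R\to m(z)$. Here $m$ is the Stieltjes transform of the limiting spectral law. It is analytic on $(\E_0w,\infty)$, and for large $z$ it satisfies $m=\E_0[(z-m+1/w)^{-1}]$.

Thus $\zeta=z-m(z)$ solves $F(\zeta)=z$ for large $z$, where $F(\zeta)=\zeta+\E_0[(\zeta+1/w)^{-1}]$. We have $F(0)=\E_0w$, and $F'(\zeta)>1-\E_0w^2=0$ for $\zeta>0$. By analytic continuation, $z-m(z)=F^{-1}(z)$ for all $z>\E_0w$. In particular $z-m(z)\to0$ as $z\downarrow\E_0w$.

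Let $a=(w(s_i)/\sqrt k)_{i\in C^*}$, and let $b$ be the product of the off-diagonal block of $G'$ with $a$. Then $b\sim\N(0,\|a\|^2I/n)$ is independent of $R$. For the vector $x=(a,Rb)$,
\begin{align*}
x^\top(H-zI)x&=a^\top(H-zI)_{C^*}a+b^\top Rb\\
&=\theta(\E_1w)^2-\E_1w-(z-m(z))\,\E_1w^2+o_P(1).
\end{align*}
The limit is positive for some fixed $z>\E_0w$, so $\lambda_{\max}(H)>z$ w.h.p. With \eqref{edge}, this yields $\theta\ip yv^2\ge z-\E_0w-o_P(1)$.
\end{proof}

\begin{lemma}\label{lem:cd}
If $\beta>\alpha/2$ and $\lambda>3$, then step (c) gives $\ip yv^2\to1$ in probability. The same holds for step (d) if $\beta>\alpha-1/2$ and $\lambda>4$.
\end{lemma}

\begin{proof}
Let $p=2$ in step (c) and $p=1$ in step (d). For $X\in\mathcal X$,
\[
|\ip{\tA-A}X|\le2K\epsilon/\sqrt n,\qquad\|(\tA-A)X^{1/2}\|_{\rm F}^2\le2K\epsilon^2 .
\]
The second bound follows by summing $d^\top Xd\le\|d\|_\infty^2\|X\|_1$ over the rows $d$ of $\tA-A$. Since $\ip{\tA^2}X=\|\tA X^{1/2}\|_{\rm F}^2$, in both cases $\ip{\tA^p}X=\ip{A^p}X+o(1)$ uniformly on $\mathcal X$.

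Given $C^*$, the vector $b=P_vA^pv$ has norm $O_P(1)$ and a uniform direction in $v^\perp$. So $\|b\|_\infty\prec n^{-1/2}$, and uniformly on $\mathcal X$,
\[
|b^\top Xv|\le\|b\|_\infty\|X\|_1\|v\|_\infty\prec\sqrt\rho .
\]
Moreover $P_vA^pP_v=P_vG^pP_v$ has norm at most $2^p+o_P(1)$. With $q=v^\top Xv$, it follows that
\[
\ip{A^p}X\le q\,v^\top A^pv+(1-q)2^p+o_P(1).
\]
The matrix $vv^\top$ is feasible w.h.p. So any feasible point within $o(1)$ of the optimal value satisfies
\[
(1-q)(v^\top A^pv-2^p)\le o_P(1).
\]
Now $v^\top A^2v\to\lambda+1$ and $v^\top Av\to\sqrt\lambda$. Under the respective assumptions, $q\to1$. A positive semidefinite matrix of trace one with $v^\top Xv\to1$ has its top eigenvector aligned with $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemma~\ref{lem:round} with Lemma~\ref{lem:a}, \ref{lem:b} or~\ref{lem:cd}. The eigenvector problems and semidefinite programs need only be solved to within $o(1)$ in objective value, which takes polynomial time.
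\end{proof}

\appendix
\section{A Gaussian coupling}

The following lemma uses the Knothe--Rosenblatt quantile coupling. Its point is that one coordinate moves only to second order.

\begin{lemma}\label{lem:couple}
Let $S$ and $g$ be independent standard normal variables. Let $\psi$ be a function with $\E\psi(S)=0$ and $|\psi|\le\delta$. Suppose $M\ge1$ and $\delta M$ is below a small absolute constant. Then there are independent standard normal variables $T$ and $U$, functions of $(S,g)$, such that on $\{|g|\le M\}$,
\[
|T-S|=O(\delta M),\qquad|U-g-\psi(S)|=O(\delta^2M^2).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$. The derivative of $\log(\Phi/Q)$ is bounded below by a positive constant. Therefore, if $\Phi(y)/\Phi(x)$ and $Q(y)/Q(x)$ both lie in $[e^{-\eta},e^\eta]$, then $|y-x|=O(\eta)$.

Put $R=g+\psi(S)$, and define $U=\Phi^{-1}(F_R(R))$ and $T=\Phi^{-1}(F_{S|R}(S))$, where $F_R$ and $F_{S|R}$ are the marginal and conditional distribution functions. These variables are independent and standard normal. On $\{|g|\le M\}$ we have $|R|\le2M$.

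For $|r|\le2M$ and $|y-r|\le\delta$ we have $|Q''(y)|=O(M^2Q(r))$. Since $\E\psi(S)=0$, Taylor's formula gives
\[
\mathbb P\{R>r\}=\E\,Q(r-\psi(S))=Q(r)\big(1+O(\delta^2M^2)\big).
\]
The same holds for the lower tail, which proves the bound on $U$.

Given $R=r$, the density of $S$ relative to the standard normal law is proportional to $\exp(r\psi-\psi^2/2)$. It therefore equals $e^{O(\delta M)}$ everywhere. So both conditional tails are within that factor of the normal tails, which proves the bound on $T$.
\end{proof}

\end{document}
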